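\documentclass[letterpaper, 10pt, journal, twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\gamma}

\title{Successive Over-Relaxation Q-Learning:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive Over-Relaxation (SOR) Q-learning estimates the optimal value function of a discounted Markov Decision Process from sampled transitions. Kamanchi, Diddigi and Bhatnagar introduced the algorithm and deduced its almost sure convergence from a stochastic approximation theorem of Jaakkola, Jordan and Singh, which contains most of the difficulty. In this paper, we prove the convergence directly, for the whole admissible range of relaxation parameters and for arbitrary adapted Robbins--Monro step-sizes. We divide each coordinate of the error by the running maximum of the error norm, and measure how far this ratio exceeds the contraction factor. Expanding one square shows that the excess tends to zero, and this gives boundedness and convergence together. The only limit theorem we quote is the convergence of nonnegative supermartingales. The same argument proves the theorem of Jaakkola, Jordan and Singh.
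\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} optimal value function of a discounted Markov Decision Process (MDP) is the fixed point of the Bellman operator, which contracts the max-norm by the discount factor \cite{bt}. Reetz \cite{reetz} showed that over-relaxation improves this factor when every state has a self-loop under every action. When the transition probabilities are unknown, the fixed point has to be learned from samples, for instance by Q-learning \cite{wd}. Kamanchi, Diddigi and Bhatnagar \cite{kdb} combined the two ideas in SOR Q-learning. Their main theorem \cite[Theorem~2]{kdb} states that the iterates converge almost surely to the SOR Q-values. They prove it by checking the hypotheses of a general theorem of Jaakkola, Jordan and Singh \cite{jjs}. Here we give a short proof that does not rely on a theorem of that kind.

Let us recall how results of this type have been proved. In \cite{wd}, and in the elementary account \cite{ra}, the Q-learning iterates are identified with the optimal values of an auxiliary MDP, the action-replay process. In \cite{jjs}, the error is split into two processes, which are controlled with the help of a rescaling lemma. In \cite{tsi}, and in the expositions \cite{bt,light}, the iterates are first shown to be bounded and are then confined to smaller and smaller boxes. In \cite{bm}, stability and convergence are derived from two differential equations. In \cite{kv}, a martingale analysis of a linear recursion is used as the first step towards general asynchronous schemes. The proof for Q-learning in the recent survey \cite{survey} goes through a convergence lemma for bounded processes. In \cite{chen} and \cite{chandak}, finite-time bounds are obtained for a deterministic step-size shared by all coordinates, by smoothing the norm and by averaging the noise, respectively. In \cite{shreyas}, variants of SOR Q-learning are analyzed under the assumption that the iterates are bounded.

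The ingredients of our proof are classical. Rescaling by the largest past iterate comes from the boundedness proof of Tsitsiklis \cite{tsi}. The squared positive part is the potential used in regret matching \cite{hm}, and goes back to Blackwell's approachability theorem \cite{blackwell}. The supermartingale step is due to Robbins and Siegmund \cite{rs}, the contraction estimate is that of \cite{reetz,kdb}, and finishing with an inequality for a limit superior is a common device. Our contribution is to apply the potential to the rescaled error itself, which we have not seen done elsewhere. It has the following effects:
\begin{itemize}
\item One drift inequality gives both boundedness and convergence.
\item There is no auxiliary noise process, no stopping time and no induction over shrinking boxes.
\item The step-sizes may be random and need not be bounded by one, at no extra cost.
\item The general theorem of \cite{jjs}, in the form quoted in \cite{kdb}, follows by the same lines.
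\end{itemize}
Section II fixes the notation and Section III recalls the algorithm. The whole proof is in Section IV. Section V compares it with the earlier proofs, and Section VI concludes.

\section{Background and Preliminaries}
Let $(S,A,p,r,\alpha)$ be an MDP with finite state set $S$, finite action set $A$, transition probabilities $p(j|i,a)$, rewards $|r(i,a,j)|\le B$ and discount factor $0\le\alpha<1$. We write $\|\cdot\|$ for the max-norm and $y^+=\max\{y,0\}$. The optimal value function $V^*$ is the unique solution of the Bellman equation \cite{bt}
\begin{equation}\label{bellman}
V^*(i)=\max_{a\in A}\sum_{j\in S}p(j|i,a)\big(r(i,a,j)+\alpha V^*(j)\big).
\end{equation}
As in \cite{kdb}, the relaxation parameter $w$ satisfies
\begin{equation}\label{wrange}
0<w\le w^*:=\min_{i,a}\frac{1}{1-\alpha p(i|i,a)}.
\end{equation}
The upper bound says that $1-w+w\alpha p(i|i,a)\ge0$ for all $(i,a)$. In particular,
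\[
\beta:=1-w+w\alpha\in[0,1).
\]
The SOR Q-values, which are the ``optimal Q-values'' of \cite[Theorem~2]{kdb}, are defined by
\begin{align}
Q^*(i,a):={}&w\sum_{j\in S}p(j|i,a)\big(r(i,a,j)+\alpha V^*(j)\big)\nonumber\\
&+(1-w)V^*(i).\label{qstar}
\end{align}
Since $w>0$, maximizing over $a$ and using \eqref{bellman} gives
\begin{equation}\label{maxq}
\max_{a\in A}Q^*(i,a)=V^*(i).
\end{equation}

\section{The Algorithm}
Let $\{\F_n\}_{n\ge0}$ be a filtration, and write $\E_n$ for $\E[\,\cdot\mid\F_n]$. The initial table $Q_0\in\R^{S\times A}$ is $\F_0$-measurable. At time $n$, each pair $x=(i,a)$ has an $\F_n$-measurable step-size $\g_n(x)\ge0$, which is zero if $x$ is not updated. It also has an $\F_{n+1}$-measurable next state $j_n(x)$. On the event $\{\g_n(x)>0\}$, the conditional law of $j_n(x)$ given $\F_n$ is $p(\cdot|i,a)$. With $V_n(i):=\max_{a}Q_n(i,a)$, SOR Q-learning \cite{kdb} is the recursion
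\begin{align}
d_{n+1}(x)={}&w\big(r(i,a,j_n(x))+\alpha V_n(j_n(x))\big)\nonumber\\
&+(1-w)V_n(i)-Q_n(x),\label{td}\\
Q_{n+1}(x)={}&Q_n(x)+\g_n(x)\,d_{n+1}(x).\label{update}
\end{align}

Algorithm~1 of \cite{kdb} follows one trajectory $(i_n,a_n)$. It is the case in which $\F_n$ is the history up to the choice of $a_n$ and $\g_n$, $j_n(x)=i_{n+1}$, and $\g_n(x)=0$ for $x\ne(i_n,a_n)$. Simultaneous updates of several pairs are also covered, and $w=1$ gives ordinary Q-learning. Conditional expectations of $d_{n+1}(x)$ are finite sums over the next state, so they need no integrability assumption.

\section{Convergence Analysis}
Let $\Delta_n:=Q_n-Q^*$. We begin with the two properties of the algorithm that the proof uses.

\begin{lemma}\label{lem}
There is a constant $C$ such that, for all $n$ and $x$,
\begin{equation}\label{growth}
|d_{n+1}(x)|\le C(1+\|\Delta_n\|).
\end{equation}
Moreover, on the event $\{\g_n(x)>0\}$,
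\begin{equation}\label{mean}
\big|\E_n d_{n+1}(x)+\Delta_n(x)\big|\le\beta\|\Delta_n\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{td}, $|d_{n+1}(x)|\le wB+2(w+1)\|Q_n\|$. Since $\|Q_n\|\le\|Q^*\|+\|\Delta_n\|$, this gives \eqref{growth}. Next, let $x=(i,a)$. On $\{\g_n(x)>0\}$, equations \eqref{qstar} and \eqref{td} give
\[
\E_n d_{n+1}(x)+\Delta_n(x)=\sum_{j\in S}c_j\big(V_n(j)-V^*(j)\big),
\]
where $c_j=w\alpha p(j|i,a)+(1-w)\mathbf 1_{\{j=i\}}$. The $c_j$ are nonnegative by \eqref{wrange}, and their sum is $\beta$. The entries of $Q_n$ and $Q^*$ differ by at most $\|\Delta_n\|$, hence so do their maxima over actions. By \eqref{maxq}, this means that $\|V_n-V^*\|\le\|\Delta_n\|$, and \eqref{mean} follows.
\end{IEEEproof}

We also need a special case of the Robbins--Siegmund theorem \cite{rs}. We include its proof, which uses Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit \cite[Chapter~11]{williams}.

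\begin{theorem}\label{thm:rs}
Let $Y_n\in[0,1]$ and $\g_n\ge0$, $n\ge m$, be adapted random variables with $\sum_n\g_n=\infty$ and $\sum_n\g_n^2<\infty$ almost surely. Suppose that, for a constant $K$ and all $n\ge m$,
\[
\E_nY_{n+1}\le(1-2\g_n)Y_n+K^2\g_n^2 .
\]
Then $Y_n\to0$ almost surely.
\end{theorem}
\begin{IEEEproof}
Put $Z_n=1+Y_n+2\sum_{m\le k<n}\g_kY_k$. Then
\[
\E_nZ_{n+1}\le Z_n+K^2\g_n^2\le(1+K^2\g_n^2)Z_n .
\]
So $Z_n/\prod_{m\le k<n}(1+K^2\g_k^2)$ is a nonnegative supermartingale with initial value at most $2$. Almost surely, both it and the product have finite limits, and therefore so does $Z_n$. It follows that $\sum_k\g_kY_k<\infty$ and that $Y_n$ converges. The limit is zero because $\sum_k\g_k=\infty$.
\end{IEEEproof}

We can now prove the main theorem of \cite{kdb}.

\begin{theorem}\label{thm:main}
Let $0<w\le w^*$, and suppose that, almost surely,
\[
\sum_n\g_n(x)=\infty,\qquad\sum_n\g_n^2(x)<\infty
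\]
for every $x\in S\times A$. Then the iterates \eqref{update} satisfy $Q_n\to Q^*$ almost surely.
\end{theorem}
\begin{IEEEproof}
Fix an integer $m\ge1$. For $n\ge m$, define the running maximum
\[
R_n=\max\big\{1/m,\ \|\Delta_m\|,\ \ldots,\ \|\Delta_n\|\big\}.
\]
Fix also a pair $x$ and a sign $s\in\{1,-1\}$. Write $\g_n=\g_n(x)$ and
\[
t_n=\frac{s\,\Delta_n(x)}{R_n},\quad
h_n=\frac{s\,d_{n+1}(x)}{R_n},\quad
U_n=(t_n-\beta)^+ .
\]
Then $U_n\in[0,1]$ is $\F_n$-measurable, and \eqref{growth} gives $|h_n|\le K:=C(m+1)$.

By \eqref{update}, $t_{n+1}=(R_n/R_{n+1})(t_n+\g_nh_n)$. The first factor lies in $(0,1]$. Since $\beta\ge0$, moving a number $y$ towards zero cannot increase $(y-\beta)^+$. Hence
\begin{equation}\label{step}
U_{n+1}\le(t_n-\beta+\g_nh_n)^+\le|U_n+\g_nh_n| .
\end{equation}
Whenever $\g_nU_n>0$, inequality \eqref{mean} and $\|\Delta_n\|\le R_n$ give
\[
\E_nh_n\le\beta-t_n=-U_n .
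\]
Squaring \eqref{step} and taking conditional expectations, we obtain
\begin{equation}\label{drift}
\E_nU_{n+1}^2\le(1-2\g_n)U_n^2+K^2\g_n^2 .
\end{equation}
By Theorem~\ref{thm:rs}, $U_n\to0$ almost surely. There are finitely many choices of $(x,s)$ and countably many of $m$. So, outside one null set,
\begin{equation}\label{ratio}
\limsup_{n\to\infty}\frac{\|\Delta_n\|}{R_n}\le\beta<1\qquad\text{for every }m .
\end{equation}

Fix a sample path on which \eqref{ratio} holds. For all large $n$ we have $\|\Delta_n\|<R_n=\max\{R_{n-1},\|\Delta_n\|\}$, and so $R_n=R_{n-1}$. Thus $R_n$ is eventually constant, and \eqref{ratio} becomes
\[
L:=\limsup_{n\to\infty}\|\Delta_n\|
\le\beta\max\Big\{\frac1m,\ \sup_{k\ge m}\|\Delta_k\|\Big\}<\infty .
\]
Letting $m\to\infty$ gives $L\le\beta L$. Therefore $L=0$.
\end{IEEEproof}

Since $\|V_n-V^*\|\le\|\Delta_n\|$, the estimates $V_n$ also converge almost surely to the optimal value function.

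\section{Comparison with Earlier Proofs}
We first check that our argument proves the general theorem which \cite{kdb} quotes from \cite{jjs}. That theorem concerns an adapted process with finitely many coordinates $x$ that satisfies
\[
\Delta_{n+1}(x)=(1-\g_n(x))\Delta_n(x)+\g_n(x)F_n(x).
\]
The step-sizes are adapted, lie in $[0,1]$ and satisfy the two conditions of Theorem~\ref{thm:main}. For some constants $0\le\beta<1$ and $C>0$, it is assumed that
\begin{align*}
|\E_nF_n(x)|&\le\beta\|\Delta_n\|,\\
\operatorname{var}[F_n(x)\mid\F_n]&\le C(1+\|\Delta_n\|^2).
\end{align*}
The conclusion is that $\Delta_n\to0$ almost surely. To prove it, put $d_{n+1}=F_n-\Delta_n$. The first assumption is then \eqref{mean}, and the two assumptions together give
\[
\E_nh_n^2\le C(m^2+1)+(1+\beta)^2=:K^2 .
\]
In the proof of Theorem~\ref{thm:main}, the bound \eqref{growth} served only to give $\E_nh_n^2\le K^2$. That proof therefore applies with no other change.

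Next, we compare the work involved. For $w=1$ and step-sizes at most one, the iterates are bounded by a one-line induction, and proofs written for ordinary Q-learning, such as \cite{ra}, use such a bound. For $w>1$, the coefficients of $V_n$ in \eqref{td} have absolute sum $w\alpha+w-1$, which can exceed one, so this induction does not apply as it stands. The simplest complete earlier argument we know that covers Theorem~\ref{thm:main} is that of \cite{tsi,bt}. In addition to counterparts of Lemma~\ref{lem} and Theorem~\ref{thm:rs}, it has three stages:
\begin{enumerate}
\item The noise is separated from the mean update and fed into auxiliary linear recursions. These are shown to be uniformly small when restarted at a late time.
\item The iterates are shown to be bounded by contradiction, using a piecewise constant scale and an inductive comparison with the rescaled noise recursions.
\item Convergence is shown by an induction over shrinking boxes, with a further comparison recursion for each box.
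\end{enumerate}
In our proof the first stage is absent, because \eqref{drift} concerns the error itself. The second stage reduces to the observation that, by \eqref{ratio}, the running maximum stops growing. The third is the limit $m\to\infty$.

\section{Conclusions and Future Work}
We proved the almost sure convergence of SOR Q-learning, and the stochastic approximation theorem on which it originally rested, from one scalar drift inequality. The coordinates interact only through the running maximum, which is why no relation between their step-sizes is needed. The proof gives no rate of convergence. It would be interesting to see whether \eqref{drift} also leads to short proofs of finite-time bounds when the frequency of updates is prescribed.

\end{document}
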